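# The optimal convergence exponent of a viscosity method for systems of polynomial equilibrium problems on polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Du proved that a viscosity iteration built on the average of $k$ resolvents converges strongly to a particular common solution $c$ of $k$ equilibrium problems and a fixed point problem. We determine its worst-case rate for polynomial data. The constraint set is an $N$-dimensional polytope, the bifunctions have degree at most $d+1$, and the nonexpansive mapping has degree at most $d$, where $d\ge2$. A standard choice of parameters gives $\|x_n-c\|=O(n^{-1/\Gamma})$, where
$$\Gamma=\max\left\{2d^{\lfloor kN/(k+1)\rfloor},\ (d+1)d^{\lfloor k(N-1)/(k+1)\rfloor}\right\}-1,$$
with one family of exceptions: for $k=1$, $d=2$ and odd $N\ge5$, the value is $\Gamma=2^{(N+3)/2}-3$. Neither uniqueness of the solution nor a constraint qualification is assumed. For every $N,k,d$, we construct an example in which no admissible parameters with bounded resolvent steps give a higher power of $1/n$.

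**Mathematics Subject Classification:** 47H09, 47J25, 90C33, 14P10.

**Keywords:** system of equilibrium problems, viscosity method, convergence rate, lower bound, monotone polynomial mapping

## 1 Introduction and preliminaries

In what follows, $K\subset\mathbb R^N$ is a polytope with nonempty interior, and $N,k\ge1$ and $d\ge2$ are integers. We consider bifunctions satisfying the usual conditions on $K\times K$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $f(\cdot,y)$ is upper semicontinuous along segments;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Write $EP(f)=\{x\in K:f(x,y)\ge0\ \forall y\in K\}$. A *polynomial system of type $(N,k,d)$* consists of $K$, polynomials $f_1,\dots,f_k$ of total degree at most $d+1$ satisfying (A1)–(A4), and a nonexpansive polynomial mapping $S:K\to K$ of degree at most $d$, such that
$$\Omega=\operatorname{Fix}S\cap\bigcap_{i=1}^kEP(f_i)\ne\emptyset .$$

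For $r>0$, the resolvent $T^i_rx$ is the point $u\in K$ with $f_i(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in K$. Given $\lambda\in(0,1)$, a $\rho$-contraction $g:K\to K$ and $x_1\in K$, He and Du [1] studied the iteration
$$
\begin{cases}
u_n^i=T^i_{r_n}x_n,\qquad z_n=\frac1k(u_n^1+\dots+u_n^k),\\
y_n=(1-\lambda)x_n+\lambda Sz_n,\\
x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)y_n .
\end{cases}\tag{1.1}
$$
They proved, for general data in a Hilbert space, that $x_n$ converges strongly to the point $c=P_\Omega g(c)$ if $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\liminf r_n>0$ and $r_{n+1}-r_n\to0$. An earlier viscosity method for one bifunction appears in [2]. No rate is given in [1], and for general nonexpansive mappings the quantitative theory of such methods uses the weaker notion of metastability [3]. The concrete examples in [1], however, are polynomial problems on intervals. We ask how far the theorem can be strengthened for polynomial data.

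Rates for polynomial problems usually come from Hölder error bounds. Borwein, Li and Yao [4] obtained explicit exponents for convex polynomial inequalities, and Borwein, Li and Tam [5] applied such bounds to averaged iterations without an anchor. The tight exponent $d^{-N}$ for convex polynomial inequalities was recently found in [6]. For polynomial complementarity problems and variational inequalities, explicit exponents that do not use monotonicity are given in [7–9].

These bounds concern the distance to the solution set. The usual passage to the distance from the selected point $c$ costs a square root, and Example A below shows that this loss can occur. Here we find the exact exponent for the distance to $c$, including its dependence on the number of bifunctions.

We use four known results.

**Lemma 1.1** [10, 11]. *Under (A1)–(A4), the resolvent is well defined and firmly nonexpansive. Its fixed point set is the closed convex set $EP(f)$.*

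**Lemma 1.2** [12]. *If a finite system of affine inequalities is solvable, the distance from a point to its solution set is at most a constant times the largest violation at that point.*

**Lemma 1.3** (Tarski–Seidenberg and Newton–Puiseux; see [13]). *A mapping defined by a first-order formula in polynomial inequalities is semialgebraic. A semialgebraic function of $\beta>0$ has a convergent Puiseux expansion near $0$.*

**Lemma 1.4** [14]. *If $a_n\ge0$, $B>b>0$ and $a_{n+1}\le(1-B/n)a_n+Cn^{-b-1}$ for large $n$, then $a_n=O(n^{-b})$.*

For functions of $\beta\downarrow0$, we write $\phi\lesssim\psi$ if $\phi\le C\psi$ eventually, $\phi\ll\psi$ if $\phi=o(\psi)$, and $\phi\asymp\psi$ if $\phi\lesssim\psi\lesssim\phi$. For positive semialgebraic functions, exactly one of $\phi\lesssim\psi$ and $\phi\gg\psi$ holds.

Let $u(\beta)\to0$ be a nonzero semialgebraic curve. Put $v_1=\lim u/\|u\|$ and $t_1=\langle u,v_1\rangle$, and repeat with $u-t_1v_1$ until the remainder vanishes for small $\beta$. This gives the *flag expansion*
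$$u=\sum_{j=1}^qt_jv_j,\qquad 1\gg t_1\gg\dots\gg t_q>0,$$
with constant orthonormal vectors $v_j$. We set $V_j=\operatorname{span}\{v_1,\dots,v_j\}$.

Finally, put $F_0=I-S$ and $F_ix=\nabla_yf_i(x,y)|_{y=x}$ for $1\le i\le k$. These mappings have degree at most $d$. They are monotone on $K$, because $S$ is nonexpansive and $f_i(x,y)\ge\langle F_ix,y-x\rangle$. First-order optimality gives
$$\Omega=\{p\in K:\langle F_ip,y-p\rangle\ge0\ \ \forall y\in K,\ 0\le i\le k\}$$
and, for $u\in K$,
$$u=T_r^ix\iff\langle rF_iu+u-x,y-u\rangle\ge0\quad\forall y\in K.\tag{1.2}$$

## 2 Main results and their applications

Fix $r>0$ and let $W=S\circ\frac1k\sum_iT_r^i$. For $a\in K$ and $\beta>0$, the contraction principle gives a unique $x(\beta)\in K$ with
$$x(\beta)-Wx(\beta)=\beta\,(a-x(\beta)).\tag{2.1}$$
This is Browder's path [15]. We begin with an example of its behavior.

**Example A.** Let $K=[0,1]^2$, $k=r=1$, $S=I$, $a=(1,0)$ and
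$$f((\xi,\eta),(\xi',\eta'))=\eta\xi'^d-\eta'\xi^d .$$
Then $\Omega=\{0\}\times[0,1]$ and $P_\Omega a=0$. For an interior point $(\xi,\eta)=Wx(\beta)$, equation (2.1) becomes
$$d\eta^2=\xi(1-\xi),\qquad \xi^d=\frac{\beta}{1+\beta}\,\eta .$$
Letting $\xi\downarrow0$ parametrizes the path. Thus $\|x(\beta)\|\asymp\beta^{1/(2d-1)}$, whereas $\operatorname{dist}(x(\beta),\Omega)\asymp\beta^{2/(2d-1)}$.

For integers $M\ge0$, put $s(M)=\lfloor kM/(k+1)\rfloor$. For integers $j,m\ge0$ we have
$$\min\{j,km\}\le s(j+m),\qquad s(M)\le k(M-s(M)),\qquad s(M+2)\ge s(M)+1.\tag{2.2}$$
Define
$$\Gamma_0=\max\{2d^{s(N)},(d+1)d^{s(N-1)}\}-1,$$
$$\Gamma=\Gamma(N,k,d)=\begin{cases}2^{(N+3)/2}-3,&\text{if }k=1,\ d=2\text{ and }N\ge5\text{ is odd},\\ \Gamma_0,&\text{otherwise.}\end{cases}$$
We call the first case *exceptional*. In that case $\Gamma>\Gamma_0$.

**Theorem 2.1.** *Consider a polynomial system of type $(N,k,d)$, and fix $r>0$.*

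*(a) For every $a\in K$, we have $\|x(\beta)-P_\Omega a\|=O(\beta^{1/\Gamma})$.*

*(b) Let $g:K\to K$ be any $\rho$-contraction, $r_n=r$, and $\alpha_n=\theta/(n+\theta)$ with $\theta\ge1/(1-\rho)$. Then the sequences in (1.1) satisfy*
$$\|u^i_n-c\|\le\|x_n-c\|=O(n^{-1/\Gamma}).$$

*(c) In both estimates, $\Gamma$ can be replaced by $\Gamma_0$ if $\Omega$ is a single point. It can be replaced by $d$ if $S=I$ and $f_i(x,y)=h_i(y)-h_i(x)$ for all $i$.*

**Theorem 2.2.** *For every $(N,k,d)$ there are a polynomial system of this type, with $K=[0,1]^N$ and $S=I$, and a constant mapping $g\equiv a$ with the following property. For every $x_1\in K$, every $\lambda\in(0,1)$, every bounded sequence $r_n>0$ and every sequence $\alpha_n\in(0,1)$ with $\sum\alpha_n=\infty$,*
$$\limsup_{n\to\infty}n^b\|x_n-c\|=\infty\qquad\text{for all }b>1/\Gamma .$$
*For these data and each $r>0$, we have $\|x(\beta)-c\|\asymp\beta^{1/\Gamma}$.*

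For $d=2$ the first values of $\Gamma$ are as follows, with the exceptional ones in bold.

| $N$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $k=1$ | 2 | 3 | 5 | 7 | **13** | 15 | **29** |
| $k=2$ | 2 | 3 | 7 | 11 | 15 | 31 | 47 |
| $k\ge6$ | 2 | 3 | 7 | 15 | 31 | 63 | 127 |

**Application to optimization.** Let $h_1,\dots,h_k$ be polynomials of degree at most $d+1$ that are convex on $K$ and have a common minimizer there. With the parameters of Theorem 2.1(b), the algorithm in Application (I) of [1] converges at the rate $O(n^{-1/d})$, whatever $N$ and $k$ may be. This exponent is optimal for bounded $r_n$: the example of Theorem 2.2 for $N=1$ is $h_i(\xi)=\xi^{d+1}$ on $[0,1]$.

The proof of Theorem 2.1 needs four lemmas. The first combines Minty's argument [16] with the polarized form of the identity in [1, Lemma 2.1].

**Lemma 2.1.** *Let $G$ be continuous and monotone on a convex set $C$. Suppose that finitely many points $y_j\in C$ satisfy $\langle Gy_i-Gy_j,y_i-y_j\rangle=0$ for all $i,j$. Let $\bar y=\sum\mu_jy_j$ and $\bar G=\sum\mu_jGy_j$ be convex combinations. Then*
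$$\langle G\bar y-\bar G,e-\bar y\rangle\ge0\qquad\forall e\in C.$$
*In particular, $G\bar y=\bar G$ if $\bar y\in\operatorname{int}C$.*

**Proof.** For $y\in C$,
$$0\le\sum_j\mu_j\langle Gy-Gy_j,y-y_j\rangle=\langle Gy-\bar G,y-\bar y\rangle+\sum_{i<j}\mu_i\mu_j\langle Gy_i-Gy_j,y_i-y_j\rangle .$$
The last sum is zero. Take $y=\bar y+\tau(e-\bar y)$, divide by $\tau$, and let $\tau\downarrow0$. □

**Lemma 2.2.** *Let $G:\mathbb R^q\to\mathbb R^q$ be polynomial and monotone on $[0,1]^q$, with $G0=0$. Let $w^1,\dots,w^q\in[0,1]^q$ be linearly independent, with $\langle Gw^j,w^j\rangle=0$. Then $G\equiv0$ under each of the following conditions:*

*(i) $Gw^j=0$ for all $j$;*

*(ii) $DG(0)$ is symmetric and all $w^j$ lie in $(0,1)^q$;*

*(iii) $G$ is a gradient.*

**Proof.** It suffices to show that $G$ vanishes in the interior of the simplex $\operatorname{conv}\{0,w^1,\dots,w^q\}$. Under (i), this follows from Lemma 2.1.

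Under (ii), Lemma 2.1 gives $G(\tau w^j)=\tau Gw^j$ for $0<\tau\le1$, so $Gw^j=DG(0)w^j$. The matrix $DG(0)$ is symmetric and positive semidefinite, and $\langle DG(0)w^j,w^j\rangle=0$. Hence (i) holds.

Under (iii), write $G=\nabla\Phi$ with $\Phi(0)=0$. On the cube, $\Phi$ is convex and nonnegative, and $\Phi(w^j)\le\langle Gw^j,w^j\rangle=0$. So $\Phi$ vanishes on the simplex. □

The next lemma is the main tool. Part (a) shows that a monotone polynomial mapping is affine and skew in the leading directions of a curve on which it is nearly degenerate. Part (b) bounds its component along the tangent of that curve.

**Lemma 2.3.** *Let $0\in K$, and let $F$ be a polynomial mapping of degree at most $d$ that is monotone on $K$. Let $J$ be the skew-symmetric part of $DF(0)$, and put $\tilde Fy=Fy-F0-Jy$. Let $u=\sum_{j=1}^qt_jv_j$ be the flag expansion of a semialgebraic curve in $K$ tending to $0$. Suppose that*
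$$\langle Fu-F0,u\rangle\lesssim\varepsilon$$
*for a positive semialgebraic function $\varepsilon$.*

*(a) If $t_j^dt_m\gg\varepsilon$, then $\langle\tilde Fy,v\rangle=0$ for all $y\in V_j$ and $v\in V_m$.*

*(b) If $F$ is constant on a segment $[0,\kappa v_1]\subset K$ with $\kappa>0$, then*
$$|\langle Fu-F0,v_1\rangle|\lesssim\varepsilon+\sum_{m:\ t_m^dt_1\lesssim\varepsilon}t_m^2 .\tag{2.3}$$
*If $F$ is also a gradient, the sum can be omitted.*

**Proof.** (a) Define
$$\Lambda_\beta w=\sum_jw_jt_j(\beta)v_j,\qquad G_\beta=\Lambda_\beta^{\mathsf T}\circ\tilde F\circ\Lambda_\beta .$$
For each $w\in(0,1)^q$, we have $\Lambda_\beta w\in K$ when $\beta$ is small. Indeed, let $\langle\zeta,y\rangle\le\zeta_0$ be one of the inequalities defining $K$. If $\zeta_0>0$, it holds because $\Lambda_\beta w\to0$. If $\zeta_0=0$, the first nonzero number $\langle\zeta,v_j\rangle$, if there is one, is negative because $u\in K$. This number also determines the sign of $\langle\zeta,\Lambda_\beta w\rangle$.

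Let $\|G_\beta\|$ be the largest absolute value of a coefficient of $G_\beta$. We claim that
$$\|G_\beta\|\lesssim\varepsilon.\tag{2.4}$$
Otherwise, along a sequence $\beta\to0$, we have $\varepsilon/\|G_\beta\|\to0$ and $G_\beta/\|G_\beta\|\to G\ne0$. By the preceding paragraph, $G$ is monotone on the cube. Also $G0=0$, and $DG(0)$ is symmetric.

Write $t_j\asymp\beta^{b_j}$ with $0<b_1<\dots<b_q$. For $\tau\in(0,1)$,
$$w_\beta:=\big(t_j(\tau\beta)/t_j(\beta)\big)_j\longrightarrow w(\tau):=(\tau^{b_j})_j\in(0,1)^q .$$
Since $\Lambda_\beta w_\beta=u(\tau\beta)$, we have
$$0\le\langle G_\beta w_\beta,w_\beta\rangle\lesssim\varepsilon(\tau\beta)\lesssim\varepsilon(\beta).$$
Hence $\langle Gw(\tau),w(\tau)\rangle=0$. The points $w(\tau)$ span $\mathbb R^q$, so Lemma 2.2(ii) gives $G=0$. This contradiction proves (2.4).

Now let $i\le m$. In the $i$th component of $G_\beta$, a monomial in $w_1,\dots,w_j$ has coefficient either identically zero or at least of order $t_j^dt_m$. If $t_j^dt_m\gg\varepsilon$, (2.4) forces all these coefficients to vanish.

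(b) We have $DF(0)v_1=0$. The symmetric part of $DF(0)$ is positive semidefinite, so it annihilates $v_1$, and therefore so does $J$. Consequently,
$$\tilde F(\kappa v_1)=0,\qquad\langle Fy-F0,v_1\rangle=\langle\tilde Fy,v_1\rangle=O(\|y\|^2).$$

Define $\Lambda'_\beta$ and $G'_\beta$ as above, with $t_1$ replaced by the constant $\kappa$. Again $\Lambda_\beta'w\in K$ eventually for each $w\in(0,1)^q$. The argument for $\zeta_0=0$ is unchanged, and for $\zeta_0>0$ the limit of $\langle\zeta,\Lambda'_\beta w\rangle$ is at most $w_1\zeta_0$.

Let $\varepsilon'$ be the right side of (2.3), and let $\mathbf e_j$ be the coordinate vectors. Then $G'_\beta0=G'_\beta\mathbf e_1=0$. For $j\ge2$, the components of $G'_\beta\mathbf e_j$ other than the first agree with those of $G_\beta\mathbf e_j$, so they are $O(\varepsilon)$. The first component is $\kappa\langle\tilde F(t_jv_j),v_1\rangle$. It vanishes by (a) if $t_j^dt_1\gg\varepsilon$, and it is $O(t_j^2)$ otherwise. Thus $G'_\beta\mathbf e_j=O(\varepsilon')$ for every $j$.

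Normalizing as before and using Lemma 2.2(i), we obtain $\|G'_\beta\|\lesssim\varepsilon'$. Evaluating the first component at $(t_1/\kappa,1,\dots,1)$ gives (2.3).

If $F$ is a gradient, so is $G'_\beta$. Since $\langle G'_\beta\mathbf e_j,\mathbf e_j\rangle=O(\varepsilon)$ for all $j$, Lemma 2.2(iii) gives $\|G'_\beta\|\lesssim\varepsilon$ in the same way. □

The last lemma is an error bound proved by facial reduction [17]; compare [4, 6, 18]. We need a version with convexity only on a polytope and with a particular count of the reduction steps.

**Lemma 2.4.** *Let $\phi_1,\dots,\phi_M$ be polynomials of degree at most $d$ that are convex on a polytope $P$. Put $\phi=\max\{0,\phi_1,\dots,\phi_M\}$, and suppose that $Z=\{y\in P:\phi(y)=0\}$ is nonempty. Let $\nu$ be the dimension, modulo affine functions on $P$, of the space of linear combinations of the $\phi_j$ that vanish on $Z$. Then, for some $C$,*
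$$\operatorname{dist}(y,Z)^{d^\sigma}\le C\phi(y)\quad\forall y\in P,\qquad\text{where }\sigma=\min\{\dim P-\dim Z,\ \nu\}.$$

**Proof.** First let $\psi$ be a polynomial of degree at most $d$ that is convex and nonnegative on $P$, with nonempty zero set $P'\subset P$. It vanishes on $\operatorname{aff}P'$, so $P'=P\cap\operatorname{aff}P'$ is a polytope. We show that
$$\operatorname{dist}(y,P')^d\le C\psi(y)\qquad\forall y\in P.\tag{2.5}$$

Choose affine equations $\ell_i=0$ for $\operatorname{aff}P'$, and cut $P$ into polytopes on which $\sum|\ell_i|$ is affine. Express $y\notin P'$ as a convex combination of the vertices of its piece, and separate the vertices in $P'$ from the others. This gives $y=(1-t)z+tw$ with $z\in P'$, $w\in P$, $0<t\le1$, and $\sum|\ell_i(w)|$ bounded below by a positive constant. By compactness, $\psi(w)\ge c_0>0$, with $c_0$ independent of $y$.

The polynomial $\tau\mapsto\psi(z+\tau(y-z))$ takes values in $[0,\psi(y)]$ on $[0,1]$, so its coefficients are $O(\psi(y))$. Evaluating it at $1/t$ gives $c_0\le Ct^{-d}\psi(y)$. Since $\operatorname{dist}(y,P')\le t\operatorname{diam}P$, (2.5) follows.

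We now use induction on $\dim P$. We may assume $Z\neq P$ and discard the $\phi_j$ that vanish identically on $P$. If some point of $P$ satisfies all remaining inequalities strictly, moving toward it gives $\operatorname{dist}(y,Z)\le C\phi(y)$. Otherwise, separation provides a convex combination $\psi=\sum\mu_j\phi_j\ge0$ on $P$. It vanishes on $Z$.

If $\psi$ is affine on $P$, so is each $\phi_j$ with $\mu_j>0$. Let $P'\subset P$ be the polytope where these $\phi_j$ are nonpositive. They all vanish on $P'$, so $\dim P'<\dim P$. Lemma 1.2 gives $\operatorname{dist}(y,P')\le C\phi(y)$, and replacing $P$ by $P'$ does not increase $\sigma$.

If $\psi$ is not affine on $P$, let $P'$ be its zero set in $P$. Then (2.5) gives $\operatorname{dist}(y,P')\le C\phi(y)^{1/d}$. Replacing $P$ by $P'$ lowers the dimension. It also lowers $\nu$, because the nonzero class of $\psi$ restricts to zero. Hence it lowers $\sigma$.

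In either case $Z\subset P'$. Apply the induction hypothesis to the point of $P'$ nearest to $y$, and use the Lipschitz continuity of $\phi$ on $P$. □

## 3 Proof of Theorem 2.1

Translate so that $P_\Omega a=0$. Then $\langle a,p\rangle\le0$ for $p\in\Omega$. Write
$$x=x(\beta),\qquad u^i=T_r^ix\ \ (1\le i\le k),\qquad u^0=\frac1k\sum_{i=1}^ku^i,$$
$$\varepsilon=\beta\langle a,x\rangle,\qquad\delta=\operatorname{dist}(x,\Omega).$$
All these functions of $\beta$ are semialgebraic. In estimating the path, we may assume that $x\ne0$ for small $\beta$.

**Step 1: Basic estimates.**

By (1.2) and monotonicity, $\langle x-u^i,u^i\rangle\ge r\langle F_iu^i,u^i\rangle\ge r\langle F_i0,u^i\rangle\ge0$ for $i\ge1$. Therefore
$$
\begin{aligned}
2\varepsilon-2\beta\|x\|^2&=2\langle x-Wx,x\rangle\\
&\ge\|x-Wx\|^2+\big(\|u^0\|^2-\|Su^0\|^2\big)+\frac1k\sum_{i=1}^k\big(\|x-u^i\|^2+2r\langle F_iu^i,u^i\rangle\big).
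\end{aligned}
$$
Every term on the last line is nonnegative. Thus $\|x\|^2\le\langle a,x\rangle\le\|a\|\delta$, and $\varepsilon>0$. Moreover, for $0\le i\le k$,
$$\|u^i-x\|\lesssim\sqrt\varepsilon,\qquad\langle F_iu^i-F_i0,u^i\rangle\lesssim\varepsilon,\qquad\max_{e\in K}\langle F_iu^i,u^i-e\rangle\lesssim\sqrt\varepsilon .\tag{3.1}$$
For $i\geq1$, the last estimate follows from (1.2). For $i=0$, we use $\|F_0u^0\|\le\|u^0-x\|+\|x-Wx\|$ and
$$2\langle F_0u^0,u^0\rangle=\|F_0u^0\|^2+\|u^0\|^2-\|Su^0\|^2.$$

By (3.1), all cluster points of $x$ lie in $\Omega$. Hence $\delta\to0$ and $x\to0$. Take the flag expansion $x=\sum t_jv_j$ and put $t=t_1\asymp\|x\|$. Then
$$t^2\lesssim\delta\lesssim t,\qquad\varepsilon\lesssim\beta\delta .\tag{3.2}$$

Let $l$ be the number of indices with $t_j\gg\sqrt\varepsilon$. If $l=0$, then $t\lesssim\beta$ and there is nothing more to prove about the path. So assume $l\ge1$. From now on, $t_{l+1}$ means $\sqrt\varepsilon$. By (3.1), the flag expansion of each $u^i$ begins with the same vectors $v_1,\dots,v_l$, with coefficients $t_j(1+o(1))$. Its remaining coefficients are $O(\sqrt\varepsilon)$.

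For $p\in\Omega$ we have $0\le\langle F_i0,p\rangle\le\langle F_ip,p\rangle\le0$ and
$$0\le\langle F_ip,u^i-p\rangle\le\langle F_iu^i,u^i-p\rangle\lesssim\sqrt\varepsilon.$$
Thus $|\langle F_ip,x\rangle|\lesssim\sqrt\varepsilon$, and so
$$\langle F_i0,p\rangle=0,\qquad F_ip\perp V_l\qquad(p\in\Omega,\ 0\le i\le k).\tag{3.3}$$

**Step 2: Reduction to convex inequalities.**

Suppose that $1\le j\le m\le l$ and $t_j^dt_m\gg\varepsilon$. Let $Z=\Omega\cap V_j$. Put $\omega=0$ if every $F_i$ is constant on $Z$, and $\omega=1$ otherwise. We claim that
$$\operatorname{dist}(x,Z)^{d^\sigma}\lesssim t_{j+1},\qquad\text{where }\sigma=\min\{j-\dim Z,\ k(N-m)-\omega\}.\tag{3.4}$$

Lemma 2.3(a), applied to each $u^i$, gives
$$\langle F_iy,v\rangle=\langle F_i0+J_iy,v\rangle\qquad(y\in V_j,\ v\in V_m),\tag{3.5}$$
where $J_i$ is the skew-symmetric part of $DF_i(0)$. Hence $\langle F_iy-F_iy',y-y'\rangle=0$ on the polytope $P=K\cap V_j$. Since $\|F_0y\|^2\le2\langle F_0y,y\rangle$, we have $P\subset\operatorname{Fix}S$. Therefore $Z$ is the subset of $P$ where all the polynomials
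$$\phi_{i,e}(y)=\langle F_i0,y\rangle-\langle F_iy,e\rangle\qquad(1\le i\le k,\ e\text{ a vertex of }K)$$
are nonpositive. Indeed, $\phi_{i,e}(y)=\langle F_iy,y-e\rangle$ on $P$.

These polynomials are convex on $P$. To see this, apply Lemma 2.1 with $G=F_i$, $C=K$ and points of $P$. By (3.5), $\langle G\bar y-\bar G,\bar y\rangle=0$. So the lemma says that $\langle F_i(\cdot),e\rangle$ is concave on $P$.

Every linear combination of the $\phi_{i,e}$ has the form
$$\sum_{i=1}^k\big(\mu_i\langle F_i0,y\rangle-\langle F_iy,e_i\rangle\big),\qquad \mu_i\in\mathbb R,\ e_i\in\mathbb R^N .$$
By (3.5), its class modulo affine functions depends only on the class of $(e_1,\dots,e_k)$ in $(\mathbb R^N/V_m)^k$. If it vanishes on $Z$, then
$$\sum_{i=1}^k\langle F_ip-F_i0,e_i\rangle=0\qquad\forall p\in Z.$$
By (3.3), these are well-defined linear conditions on that quotient space. Since $F_0=0$ on $Z$, at least one is nontrivial when $\omega=1$. Thus $\nu\le k(N-m)-\omega$ in Lemma 2.4.

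Let $y$ be the point of $P$ nearest to $x$. Lemma 1.2 gives $\|x-y\|\lesssim t_{j+1}$, and then (3.1) gives $\phi_{i,e}(y)\lesssim t_{j+1}$. Lemma 2.4 proves (3.4).

**Step 3: A slow path is tangent to a segment of solutions.**

In Steps 3 and 4, assume that
$$t^{\Gamma_0}\gg\beta .\tag{3.6}$$
Then $t^{\Gamma_0+1}\gg\varepsilon$ by (3.2). We have $\Gamma_0+1\ge d+1$, and $\Gamma_0+1\ge2d$ if $N\ge2$. It follows that $t_1^dt_m\gg\varepsilon$ for every $m\le l$. Let $j(m)$ be the largest $j\le m$ with $t_j^dt_m\gg\varepsilon$.

Apply Step 2 with $m=l$ and $j=j(l)$. The maximality of $j$ and the relation $t_l\gg\sqrt\varepsilon$ give $t_{j+1}^{\gamma_0}\lesssim\varepsilon$, where
$$\gamma_0=\begin{cases}2,&j=l,\\ d+1,&j=l-1,\\ 2d,&j\le l-2.\end{cases}$$
In each case, (2.2) gives
$$\sigma\le s(N-l+j),\qquad\gamma_0d^{s(N-l+j)}\le\Gamma_0+1.\tag{3.7}$$

Put $\gamma=\gamma_0d^\sigma$ and $\delta_Z=\operatorname{dist}(x,Z)\ge\delta$. By (3.4) and (3.2), $\delta_Z^\gamma\lesssim\beta\delta_Z$. Hence
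$$t^{2\gamma-2}\lesssim\delta_Z^{\gamma-1}\lesssim\beta\ll t^{\Gamma_0}.$$
Since $\gamma-1\le\Gamma_0$, we get $\delta_Z\ll t$, and so $\dim Z\ge1$. We also get $2\gamma-2>\Gamma_0$, and so $d\gamma>\Gamma_0+1$. By (3.7), this forces $\sigma=s(N-l+j)$.

If $\dim Z\ge2$, then $\sigma\le s(N-l+j-2)$. If $\dim Z=1$ and $\omega=1$, then $\sigma\le\min\{j,k(N-l)\}-1$. Both are impossible by (2.2). Thus $Z$ is a segment on which every $F_i$ is constant. Since $\delta_Z\ll t$, there is $\kappa>0$ such that
$$[0,\kappa v_1]\subset\Omega,\qquad\text{every }F_i\text{ is constant on }[0,\kappa v_1],\qquad\delta\ll t.\tag{3.8}$$

**Step 4: The component along the segment.**

By (3.8), $\langle a,v_1\rangle\le0$. So (2.1) gives $\beta t\le-\langle x-Wx,v_1\rangle$.

For small $\beta$, the set of inequalities of $K$ that are active at $u^i(\beta)$ is constant. Their normals are orthogonal to $v_1$, because $u^i\to0$ with tangent $v_1$. We can therefore vary $y$ in (1.2) in both directions $\pm v_1$, which gives $\langle x-u^i,v_1\rangle=r\langle F_iu^i,v_1\rangle$ for $i\ge1$. Also,
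$$x-Wx=F_0u^0+\frac1k\sum_{i=1}^k(x-u^i),$$
and $\langle F_i0,v_1\rangle=0$ by (3.3). Consequently,
$$\beta t\lesssim\sum_{i=0}^k|\langle F_iu^i-F_i0,v_1\rangle| .\tag{3.9}$$

Since $\varepsilon\lesssim\beta\delta\ll\beta t$, Lemma 2.3(b) provides an index $m\le l$ with
$$\beta t\lesssim t_m^2,\qquad t_m^d\,t\lesssim\varepsilon .\tag{3.10}$$
In particular, $j:=j(m)<m$. Apply Step 2 to this new pair $(j,m)$. By (3.8), $\dim Z\ge1$. Hence
$$\delta^D\lesssim t_{j+1}^d,\qquad\text{where }D=d^{s(N-m+j-1)+1}.$$

If $j=m-1$, then $D\le d^{s(N)}$, and (3.10) gives $\delta^Dt\lesssim\varepsilon\lesssim\beta\delta$. Since $t^2\lesssim\delta$, this yields $t^{2D-1}\lesssim\beta$, contrary to (3.6).

Thus $j\le m-2$, so $N\ge3$ and $D\le d^{s(N-3)+1}$. By (3.10) and the maximality of $j$,
$$\delta^D\sqrt{\beta t}\lesssim t_{j+1}^dt_m\lesssim\varepsilon\lesssim\beta\delta .$$
Therefore $t^{4D-3}\lesssim\delta^{2D-2}t\lesssim\beta$, and
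$$t^{\Gamma_1}\lesssim\beta,\qquad\text{where }\Gamma_1=4d^{s(N-3)+1}-3.$$

It remains to compare $\Gamma_1$ with $\Gamma$. If $k\ge2$ or $N$ is even, then $s(N-3)\le s(N)-2$, so $\Gamma_1\le\Gamma_0$. If $k=1$ and $N=2h+1$, then $\Gamma_1=4d^h-3$ and $\Gamma_0=(d+1)d^h-1$. Here $\Gamma_1>\Gamma_0$ exactly when $d=2$ and $h\ge2$, and in that case $\Gamma_1=\Gamma$.

Thus $t^\Gamma\lesssim\beta$ whether or not (3.6) holds. This proves (a).

**Step 5: The path estimates in (c).**

If $\Omega$ is a single point, (3.8) is impossible. So (3.6) fails, and $t^{\Gamma_0}\lesssim\beta$.

Now let $S=I$ and $F_i=\nabla h_i$, and suppose that $t^d\gg\beta$. Then $t^{d+1}\gg\varepsilon$. Let $j\le l$ be the largest index with $t_j^{d+1}\gg\varepsilon$. Since $J_i=0$, (3.3) and (3.5) with $m=j$ show that each $h_i$ is constant on $V_j$. Thus $K\cap V_j\subset\Omega$. Lemma 1.2 gives
$$\delta^{d+1}\lesssim t_{j+1}^{d+1}\lesssim\varepsilon\lesssim\beta\delta,$$
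so $\delta\ll t$.

Being a polytope, $K$ contains a segment $[0,\kappa v_1]$. Each $h_i$ is constant on this segment and has positive semidefinite Hessian there. Hence $\nabla^2h_i\,v_1=0$ on it, and (3.8) holds. The derivation of (3.9) applies, and the gradient case of Lemma 2.3(b) gives $\beta t\lesssim\varepsilon\lesssim\beta\delta$. This contradicts $\delta\ll t$, so $t^d\lesssim\beta$.

**Step 6: From the path to the iteration.**

Take $a=g(c)$, so that $P_\Omega a=c=0$. Suppose that $\|x(\beta)\|\lesssim\beta^b$ with $0<b<1$. Differentiating the Puiseux expansion gives $\|x'(\beta)\|\lesssim\beta^{b-1}$. Put $p_n=x(\theta/(\lambda n))$. Then
$$\|p_n\|=O(n^{-b}),\qquad\|p_{n+1}-p_n\|=O(n^{-b-1}),$$
and (2.1) becomes
$$p_n=\alpha_na+(1-\alpha_n)\big((1-\lambda)p_n+\lambda Wp_n\big).$$
Comparing this with (1.1), we obtain
$$\|x_{n+1}-p_{n+1}\|\le\big(1-(1-\rho)\alpha_n\big)\|x_n-p_n\|+\alpha_n\rho\|p_n\|+\|p_{n+1}-p_n\|.$$
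Since $(1-\rho)\theta\ge1>b$, Lemma 1.4 gives $\|x_n-p_n\|=O(n^{-b})$. Hence $\|x_n\|=O(n^{-b})$. Finally, $\|u_n^i\|\le\|x_n\|$ by Lemma 1.1. This proves (b) and completes (c). □

## 4 Proof of Theorem 2.2

Let $K=[0,1]^N$, $S=I$ and $g\equiv a=(1,0,\dots,0)$. We use the chain of convex functions
$$\chi_j(\xi)=\xi_j^d-\xi_{j+1}\qquad(1\le j\le s),$$
familiar from [19] and [4, Example 3.1], and the curve $\xi(\tau)=(\tau,\tau^d,\tau^{d^2},\dots)$. The dependence on $k$ arises because one multiplier coordinate can serve a different link of the chain in each bifunction.

**Step 1: The examples.**

Outside the exceptional case, choose one of the following according to the value of $\Gamma$.

*Type I: $\Gamma+1=2d^{s(N)}$.* Take $s=s(N)$, which is at least $1$ here. The coordinates are $\xi\in[0,1]^s$ and $\eta\in[0,1]^m$, where $m=N-s$. Set $\xi_{s+1}=0$.

*Type II: $\Gamma+1=(d+1)d^{s(N-1)}$.* Take $s=s(N-1)$. The coordinates are $\xi\in[0,1]^{s+1}$ and $\eta\in[0,1]^m$, where $m=N-1-s$.

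In both cases $s\le km$ by (2.2). Arrange $\chi_1,\dots,\chi_s$ in a $k\times m$ array $(\chi_{ij})$, filling unused places with zero. Define
$$L_i(\xi,\eta)=\xi_{s+1}^{d+1}+\sum_{j=1}^m\eta_j\chi_{ij}(\xi)-\|\eta\|^2,$$
$$f_i((\xi,\eta),(\xi',\eta'))=L_i(\xi',\eta)-L_i(\xi,\eta').$$
Each $L_i$ is convex–concave on $K$, so (A1)–(A4) hold. Clearly $0\in\Omega$.

Conversely, let $(\xi,\eta)\in\Omega$. Testing with $(0,0)$ gives $\eta=0$ and $\xi_{s+1}=0$. Testing with $(0,\eta')$ for small $\eta'$ gives $\chi_j(\xi)\le0$ for all $j$, so $\xi=0$. Thus $\Omega=\{0\}$. For $0<t\le1$, the point $Y_t=(\xi(t),0)$ satisfies
$$f_i(X,Y_t)\le t^{\Gamma+1}\quad\forall X\in K,\qquad\langle a,Y_t\rangle=t.\tag{4.1}$$

*Type III: the exceptional case.* Write $N=2s+1$ and $D=2^s\ge4$, so that $\Gamma=4D-3$. The coordinates are $X=(\xi,\eta,w)\in[0,1]^s\times[0,1]^s\times[0,1]$, and we set $\xi_{s+1}=0$. Define
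$$f(X,X')=\sum_{j=1}^s\big(\eta_j\chi_j(\xi')-\eta'_j\chi_j(\xi)\big)+w\eta_s'^2-w'\eta_s^2 .$$
This cubic polynomial satisfies (A1)–(A4), and every $(0,0,w)$ is a solution.

Conversely, let $X$ be a solution. Testing with $(0,0,1)$ gives $\eta_s=0$. Testing with small $(0,\eta',0)$ gives $\xi=0$. Testing with small $(\xi',0,0)$ gives $\eta_j=0$ for $j<s$. Hence $\Omega=\{(0,0,w):0\le w\le1\}$. The point $Y_t=(\xi(t^2),0,t)$ satisfies
$$f(X,Y_t)=\eta_st^{2D}-t\eta_s^2\le t^{\Gamma+2}\quad\forall X\in K,\qquad\langle a,Y_t\rangle=t^2.\tag{4.2}$$

In all three types, $c=0$ and $\|Y_t\|\le\sqrt N\,t$.

**Step 2: An estimate on blocks of iterations.**

Suppose that $\|x_n\|\le C_0n^{-b}$ for some $C_0>0$ and $b>1/\Gamma$. For large $n$, put
$$M=C_0n^{-b},\qquad A=\sum_{\nu=n}^{2n-1}\alpha_\nu,\qquad\Sigma=\sum_{\nu=n}^{2n-1}\alpha_\nu\langle a,x_{\nu+1}\rangle,\qquad\bar r=\sup_\nu r_\nu .$$
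For $\nu\ge n$, the points $x_\nu,u_\nu^i,y_\nu$ have norm at most $M$. The constants $C$ below do not depend on $n$.

If $Y\in K$, $\gamma\ge0$ and $f_i(u_\nu^i,Y)\le\gamma$ for all $i$, the resolvent inequality and convexity give
$$\|y_\nu-Y\|^2\le\|x_\nu-Y\|^2+2\bar r\gamma .\tag{4.3}$$
Since all coordinates are nonnegative, we also have
$$
\begin{aligned}
\|x_{\nu+1}-Y\|^2&\le\|y_\nu-Y\|^2+2\alpha_\nu\langle a-y_\nu,x_{\nu+1}-Y\rangle\\
&\le\|y_\nu-Y\|^2+2\alpha_\nu\big(\langle a,x_{\nu+1}-Y\rangle+M\|Y\|\big).
\end{aligned}
$$
If $f_i(\cdot,Y)\le\gamma$ on $K$ for all $i$, summing over the block yields
$$A\langle a,Y\rangle\le\Sigma+M^2+(1+A)M\|Y\|+n\bar r\gamma .\tag{4.4}$$

**Step 3: In Type III, we have**
$$\Sigma\le C(1+A)M^2.\tag{4.5}$$

We use a test point that moves with the iterates. For $0\le\tau\le M$, define $Y(\tau)=(\xi(4\tau),\eta(\tau),4^{2D}M)$, where
$$\eta_s(\tau)=\frac{\tau^D}{2M},\qquad\eta_{j-1}(\tau)=2\tau^{2^{j-1}}\eta_j(\tau)\quad(2\le j\le s).$$
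For large $n$, we have $Y(\tau)\in K$ and $\|Y(\tau)\|\le CM$.

With $\xi_1=\tau$ fixed, the convex function $\sum_j\eta_j(\tau)\chi_j(\xi)$ of $(\xi_2,\dots,\xi_s)$ is stationary at $\xi(\tau)$. Its minimum is therefore $\tau^{2D}/(2M)$. So for $X=(\xi,\eta,w)\in K$ with $\xi_1=\tau$ and $w\le M$,
$$f(X,Y(\tau))\le\big(\eta_s(4\tau)^D-4^{2D}M\eta_s^2\big)-\frac{\tau^{2D}}{2M}+\frac{\tau^{2D}}{4M}\le0.\tag{4.6}$$

Let $p_\nu,q_\nu,\tau_\nu$ be the first coordinates of $x_\nu,y_\nu,u_\nu^1$. The first component of $F_1$ is $2\eta_1\xi_1$. Thus (1.2) gives $p_\nu=(1+2r_\nu\eta_1)\tau_\nu$, where $\eta_1\in[0,M]$ is the corresponding coordinate of $u^1_\nu$. For large $n$, it follows that
$$p_\nu/2\le\tau_\nu\le q_\nu\le p_\nu,\qquad p_{\nu+1}-q_\nu=\alpha_\nu(1-q_\nu)\ge\alpha_\nu/2 .\tag{4.7}$$
Put $E=\sum_{\nu=n}^{2n-1}(p_\nu^2-q_\nu^2)$.

Let a hat denote deletion of the first coordinate, and set
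$$\Psi(X,\tau)=2\langle\hat X,\hat Y(\tau)\rangle-\|\hat X\|^2 .$$
For $\|X\|\le M$, we have $|\Psi|\le CM^2$. By (4.6), inequality (4.3) holds with $Y=Y(\tau_\nu)$ and $\gamma=0$. Together with (4.7), this gives
$$\Psi(y_\nu,\tau_\nu)-\Psi(x_\nu,\tau_\nu)\ge(p_\nu-q_\nu)(8\tau_\nu-p_\nu-q_\nu)\ge p_\nu^2-q_\nu^2 .$$

Since $\hat x_{\nu+1}=(1-\alpha_\nu)\hat y_\nu$, replacing $y_\nu$ by $x_{\nu+1}$ changes $\Psi$ by at most $C\alpha_\nu M^2$. Since $D\ge4$, the vector $\hat Y(\tau)$ is a Lipschitz function of $\tau^2\in[0,M^2]$, uniformly in $n$. Hence replacing $\tau_\nu$ by $\tau_{\nu+1}$ changes $\Psi$ by at most $CM|\tau_{\nu+1}^2-\tau_\nu^2|$. Summing, we obtain
$$E\le C(1+A)M^2+CM\sum_{\nu=n}^{2n-2}|\tau_{\nu+1}^2-\tau_\nu^2|.\tag{4.8}$$

By convexity, $q_\nu^2\le(1-\lambda)p_\nu^2+\lambda\tau_\nu^2$. Since $\tau_\nu\le p_{\nu+1}$,
$$\tau_\nu^2-\tau_{\nu+1}^2\le p_{\nu+1}^2-\tau_{\nu+1}^2\le\lambda^{-1}(p_{\nu+1}^2-q_{\nu+1}^2).$$
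So the decreases of $\tau_\nu^2$ total at most $E/\lambda$, and the sum in (4.8) is at most $M^2+2E/\lambda$. For large $n$, (4.8) therefore gives $E\le C(1+A)M^2$. Finally, (4.7) gives
$$\Sigma\le2\sum_{\nu=n}^{2n-1}(p_{\nu+1}^2-q_\nu^2)\le2(E+M^2),$$
which proves (4.5).

**Step 4: The contradiction.**

Choose $b'$ with $1/\Gamma<b'<b$, put $t=n^{-b'}$, and take $Y=Y_t$ in (4.4). In Types I and II, use (4.1) and $\Sigma\le AM$, and divide by $t$. In Type III, use (4.2) and (4.5), and divide by $t^2$. In every case,
$$A\le C(1+A)\frac Mt+\bar r\,n\,t^\Gamma .$$
Since $M/t\to0$, for large $n$ we have
$$\sum_{\nu=n}^{2n-1}\alpha_\nu\le C\big(n^{b'-b}+n^{1-b'\Gamma}\big).$$
Both exponents are negative. Summing over $n=2^j$ gives $\sum\alpha_\nu<\infty$, a contradiction.

If the path were $O(\beta^b)$ for some $b\in(1/\Gamma,1)$, Step 6 of Section 3 would give an iteration converging at the rate $O(n^{-b})$. We have just excluded this. Theorem 2.1(a) and Lemma 1.3 now give $\|x(\beta)\|\asymp\beta^{1/\Gamma}$. □

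## 5 Further remarks

**Remark 5.1.** He and Du observed that certain mixed and generalized equilibrium problems reduce to a single ordinary one. For systems, the number of bifunctions affects the rate: for fixed $d$, the exponent $\Gamma$ has order $d^{kN/(k+1)}$. In particular, suppose that $\Gamma(N,k,d)>\Gamma(N,1,d')$ for some $d'\ge2$. Then the average of the resolvents in Theorem 2.2 cannot agree on $K$ with the resolvent of one polynomial bifunction of degree at most $d'+1$ satisfying (A1)–(A4).

**Remark 5.2.** Outside the exceptional case, the worst rate is attained by a system with a unique solution. So the square-root loss in Example A does not affect the worst-case exponent there. In the exceptional case, Type III is strictly slower than every uniquely solvable problem of the same type. For $N=5$, the respective worst-case rates are $n^{-1/13}$ and $n^{-1/11}$.

**Remark 5.3.** The constants in Theorem 2.1 depend on the data. Theorem 2.2 excludes every better power of $1/n$, but does not address logarithmic factors. It assumes bounded $r_n$, whereas the convergence theorem in [1] also allows slowly growing unbounded sequences.

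## 6 Conclusion

For polynomial systems on polytopes, the strong convergence theorem of He and Du holds with the rate $O(n^{-1/\Gamma(N,k,d)})$, using parameters that do not depend on $N$, $k$ or $d$. No admissible choice with bounded resolvent parameters improves this exponent over the class.
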